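# The Exact Limit of Off-Policy Learning under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a confounding-robust policy can be learned from observational data, and how much regret remains when it cannot. Existing guarantees require accurate estimates of nuisance functions. We instead allow an arbitrary joint model for propensities, outcomes and confounding, any finite number of treatments, and any covariate distribution. Our only condition on the model is a compactness condition, which is automatic for finitely many outcome values. We obtain three results. (1) The minimax regret converges to the value of a partial identification problem, in which covariate variation that the model can shatter acts as a further unobserved confounder. For finite outcomes, the two problems are also polynomially related at finite sample sizes. (2) If the learned policy is unconstrained, the limit is given by a game at a single covariate value. This yields a necessary and sufficient condition for learnability, for every benchmark policy class. (3) For the marginal sensitivity model with binary outcomes and two balanced arms, we find the exact limit, and the rate up to logarithms, for every convex outcome class. Without outcome assumptions, the limit is $(\Gamma-1)/(4(\Gamma+1))$, even when the nominal propensity is known.

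## 1 Introduction

Treatment policies are often learned from records in which some of the reasons for treatment are missing. The marginal sensitivity model (MSM) of Tan (2006) bounds the influence of these variables by a parameter $\Gamma$. One can then look for the policy with the best worst-case performance (Kallus & Zhou, 2021). Hess et al. (2026) do so for discrete treatments by minimizing a one-step estimate of an upper bound on the policy value.

The purpose of such methods is to *learn the optimal confounding-robust policy*. It is not known in which models this is possible. The generalization bound of Hess et al. (2026, Theorem 4.4) depends only on the complexity of the policy class, but its proof evaluates the bound at the true nuisance functions. Other analyses assume convergence rates for these functions. Such conditions are sufficient, and they say nothing about what can be done when they fail.

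Classical learning theory does not supply the answer either. There, one observation gives an unbiased estimate of the loss. Under confounding, the loss is a nonlinear function of the conditional law of the data, or is not determined by that law at all. The difference matters. We show that adding *one function* to a learnable outcome class can make the limiting regret as large as with no outcome assumption (Corollary 5.2). A VC or fat-shattering dimension changes by at most one under this operation.

We answer the question for all models at once. If the model can vary freely across a large set of covariate values, a sample almost never sees the same value twice. The variation then cannot be told apart from that of a latent variable. This obstruction goes back to Robins & Ritov (1997). We prove that, together with ordinary lack of identification, it is the *only* obstruction, and that it accounts for the limiting regret *exactly*.

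Our **contributions** are as follows. (i) We reduce off-policy learning in an arbitrary model to a partial identification problem (Theorem 4.2). (ii) We derive a formula for the limiting regret and a necessary and sufficient condition for learnability (Theorem 4.5). (iii) We evaluate the limit and the rate for convex outcome classes under the MSM (Theorem 5.1).

## 2 Related work

**Off-policy learning under unconfoundedness:** Kitagawa & Tetenov (2018), Athey & Wager (2021) and Zhou et al. (2023) obtain regret of order $n^{-1/2}$ with known propensities or sufficiently accurate nuisance estimates. Balakrishnan et al. (2023) and Gu et al. (2026) study the optimal dependence of functional estimates on given nuisance errors. Robins & Ritov (1997) and Stoye (2009) show that data can be useless in particular unrestricted models.

**Off-policy learning under unobserved confounding:** Manski (2007) studies minimax regret under partial identification. Sharp MSM bounds are due to Dorn & Guo (2023) and Dorn et al. (2024). Kallus & Zhou (2021), Hess et al. (2026) and Park et al. (2026) learn policies from sensitivity bounds. Y. Cai et al. (2025) characterize the *identification* of average treatment effects in general model classes, and give sufficient conditions for estimation.

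**Characterizations of learnability:** Shattering characterizes classification (Vapnik & Chervonenkis, 1971), real-valued learning (Alon et al., 1997) and partial concepts (Alon et al., 2021). Aiyer et al. (2026) find the optimal scale in the real-valued case. The closest result to ours is that of Hu & Peale (2023), who allow one class for the truth and another for the benchmark. In all these problems the loss can be read off the observed label.

**Sources of our techniques:** Lemma 4.3 is a dense form of the hypergraph container theorem (Balogh et al., 2015; Saxton & Thomason, 2015; Balogh & Samotij, 2020). We prove it directly, using shattered tuples as a potential, as in Hanneke (2012) and Alon et al. (2021). The learner uses minimum-distance tests (Yatracos, 1985) and transductive prediction (Haussler et al., 1994). Definition 4.4 is modeled on the independence tuples of Kerr & Li (2007). The rate lower bound in Section 5 uses the moment matching of Lepski et al. (1999) and T. Cai & Low (2011).

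**Research gap:** We know of no published characterization of policy learnability, or formula for the limiting regret, that covers general models with nonlinear or unidentified losses.

## 3 Problem setup

**Data:** We observe $n$ independent copies of $(X,Z)$. The covariate $X\in\mathcal X$ has an arbitrary unknown law $P$. The response $Z\in\mathcal Z$ consists of the treatment, the outcome, and any auxiliary variables such as instruments. The treatment set $\mathcal A$ has $K\ge2$ elements.

**Model:** A *state* is a pair $\theta=(p(\theta),Q(\theta))$. Here $p(\theta)$ is a law on $\mathcal Z$, and $Q(\theta)\in[0,1]^{\mathcal A}$ lists the loss of each treatment. We use

$$\|p-p'\|=\sup_{|h|\le1}\int h\,d(p-p'),\qquad \operatorname{dist}(\theta,\theta')=\max\{\|p(\theta)-p(\theta')\|,\ \|Q(\theta)-Q(\theta')\|_\infty\}.$$

A *model* $\mathcal M$ is any nonempty set of maps $m:\mathcal X\to\Theta$, where $\Theta$ is a compact set of states. Under $m$, the law of $Z$ given $X=x$ is $p(m(x))$.

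Compactness is no restriction when $\mathcal Z$ is finite. It also covers outcomes in $[0,1]$ with uniformly bounded, equicontinuous conditional densities. We do not assume overlap, smoothness in $x$, or that the propensity and the outcome law vary independently. For measurability, take $\mathcal X$ countable or impose the customary Suslin conditions on all classes.

**Policy value:** The value of a policy is

$$V(\pi)=\int\sum_a\pi(a\mid x)\,Q_a(m(x))\,dP(x),$$

and lower is better.

**Unobserved confounding:** The two usual criteria are both special cases.

- *Robust value.* Let $Q_a(m(x))$ be the sharp upper bound on $\mathbb E[Y[a]\mid X=x]$ under the MSM. Then $V$ is the objective of Hess et al. (2026).
- *True value.* Let $Q_a(m(x))=\mathbb E[Y[a]\mid X=x]$, and let $\mathcal M$ contain everything that the causal assumptions allow. Different members of $\mathcal M$ may then generate the same data.

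**Objective:** Fix a nonempty class $\Pi$ of deterministic policies. The minimax regret is

$$R_n=\inf_{\hat\pi}\ \sup_{P,\ m\in\mathcal M}\ \mathbb E\Big[V(\hat\pi)-\inf_{\pi\in\Pi}V(\pi)\Big]_+ .$$

Learners may randomize. We consider two regimes.

- In the *unrestricted* regime, $\Pi$ is arbitrary and $\hat\pi$ may be any stochastic policy.
- In the *proper* regime, $\hat\pi$ must belong to $\Pi$. For each $a$, the sets $\{x:\pi(x)=a\}$ are assumed to have VC dimension at most $v<\infty$.

Some restriction on $\Pi$ is natural in the proper regime, since proper learnability of arbitrary classes can be independent of the axioms of set theory (Ben-David et al., 2019).

## 4 Exact limits and learning guarantees

We first define the partial identification problem (Section 4.1). We then show that it governs learning (Section 4.2), and reduce it to a single covariate value (Section 4.3).

### 4.1 The effective identified set

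For a probability law $\lambda$ on $\Theta$ and a nonempty $S\subseteq\mathcal A$, define

$$p(\lambda)=\mathbb E_{\theta\sim\lambda}\,p(\theta),\qquad r_b(\lambda,S)=\mathbb E_{\theta\sim\lambda}\Big[Q_b(\theta)-\min_{a\in S}Q_a(\theta)\Big]\quad(b\in\mathcal A).$$

Think of $\theta$ as latent. Then $p(\lambda)$ is the law of one response. The number $r_b$ is the regret of treatment $b$ against a benchmark that sees $\theta$ and chooses from $S$.

**Definition 4.1.** Let $x=(x_1,\dots,x_d)\in\mathcal X^d$, with repetitions allowed. A *world* is a sequence $w=(\lambda_i,S_i)_{i\le d}$. It is *$\zeta$-shattered* on $x$ if:

1. for every choice of $\theta_i\in\operatorname{supp}\lambda_i$, some $m\in\mathcal M$ has $\operatorname{dist}(m(x_i),\theta_i)\le\zeta$ for all $i$;
2. for every choice of $a_i\in S_i$, some $\pi\in\Pi$ has $\pi(x_i)=a_i$ for all $i$.

Given laws $\bar p=(\bar p_1,\dots,\bar p_d)$ on $\mathcal Z$, the *effective identified set* $\mathcal W(x,\bar p)$ consists of the worlds with finitely supported $\lambda_i$ that are $(1/d)$-shattered on $x$ and satisfy

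$$\frac1d\sum_i\|p(\lambda_i)-\bar p_i\|\le\frac1d .$$

Let $\Sigma(x)$ be the set of permitted randomized assignments on $x$. It is $\Delta(\mathcal A)^d$ in the unrestricted regime, and the convex hull of the restrictions of $\Pi$ in the proper regime. Set

$$W_d=\sup_{x,\bar p}\ \min_{\sigma\in\Sigma(x)}\ \sup_{w\in\mathcal W(x,\bar p)}\rho(\sigma,w),\qquad \rho(\sigma,w)=\frac1d\sum_i\langle\sigma_i,r(\lambda_i,S_i)\rangle .$$

The outer supremum runs over pairs with $\mathcal W(x,\bar p)\neq\emptyset$. Such pairs exist, so $W_d\in[-1,1]$.

The quantity $W_d$ is a population-level minimax regret and involves no sampling. Worlds made of point masses and singletons describe ordinary lack of identification. The other worlds describe variation in $x$ that behaves as a latent variable.

For example, take two treatments and let $\Theta$ consist of unconfounded states with treatment odds in $[\Gamma^{-1},\Gamma]$. A law $\lambda$ on $\Theta$ with mean propensity $1/2$ is then exactly an unobserved confounder satisfying the MSM.

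### 4.2 Learning guarantees

**Theorem 4.2.** In either regime, the following hold for every model $\mathcal M$ and every $d\ge2$.

(a) For every $n$, even if the learner knows $P$,

$$R_n\ \ge\ W_d-\frac{(n+1)(n+2)}d .$$

(b) There is a sample size $n(d)$, depending only on $d$, $K$ and $\Theta$, such that

$$R_{n(d)}\ \le\ (W_d)_++\frac C{\sqrt d}.$$

The constant $C$ depends only on $K$ and, in the proper regime, on $v$. If $\mathcal Z$ is finite, then $n(d)\le d^{C'}$, where $C'$ depends only on $K$ and $|\mathcal Z|$.

Consequently,

$$\lim_{n\to\infty}R_n=\lim_{d\to\infty}(W_d)_+ .$$

For finite $\mathcal Z$, $R_n$ decays at a polynomial rate in $n$ if and only if $(W_d)_+$ decays at a polynomial rate in $d$.

*Proof.* See Supplements A.2 and A.3. ∎

Part (a) is the classical mixture argument. The substance is part (b), which says that no other lower bound exists in the limit. It rests on the fact that *every* set of patterns can be covered by few product sets, each of which it shatters on almost all small tuples of coordinates.

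A *box* is a product $\Lambda=\Lambda_1\times\dots\times\Lambda_N$ of nonempty subsets of $[L]$. Call a tuple $(t_1,\dots,t_k)$ *full* for $(G,\Lambda)$ if every element of $\Lambda_{t_1}\times\dots\times\Lambda_{t_k}$ equals $(y_{t_1},\dots,y_{t_k})$ for some $y\in G$.

**Lemma 4.3.** Let $H\subseteq[L]^N$, $d\ge1$ and $\delta\in(0,1)$. Then $H$ is covered by at most $(NL+2)^{9d^3L^2/\delta^2}$ boxes $\Lambda$ with the following property: $d$ independent uniform coordinates are full for $(H,\Lambda)$ with probability at least $1-\delta$.

*Proof.* See Supplement A.1. ∎

The number of boxes is polynomial in $N$, although $H$ may be exponentially large. This permits a union bound in the following learner, which estimates no nuisance function.

> **Algorithm 1** (details in Supplement A.3).
> 1. Hide the responses of half the sample, and list the rounded patterns of $(m,\pi)$ on all covariates.
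> 2. Cover these patterns by the boxes of Lemma 4.3.
> 3. For each $d$-tuple of boxes, solve the dual of its partial identification problem. The dual variables define test statistics.
> 4. Discard every pattern that fails a test.
> 5. On the hidden half, choose the assignment with the smallest worst-case regret over the remaining patterns, and extend it to a policy.

### 4.3 A formula at a single covariate value

**Definition 4.4.** Consider a finite family $(\lambda_j,S_j)_j$ with Borel laws $\lambda_j$ on $\Theta$.

- It is *indistinguishable* if all $p(\lambda_j)$ are equal.
- It is *free* if, for every $d$ and $\zeta>0$, there is one $x\in\mathcal X^d$ on which each of the constant worlds $(\lambda_j,S_j)_{i\le d}$ is $\zeta$-shattered.

**Theorem 4.5.** In the unrestricted regime, for every $\mathcal M$ and $\Pi$,

$$\boxed{\ \lim_{n\to\infty}R_n=\Big[\sup\ \min_{\sigma\in\Delta(\mathcal A)}\ \max_{j\le K}\ \langle\sigma,r(\lambda_j,S_j)\rangle\Big]_+\ }$$

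where the supremum runs over free, indistinguishable families with $K$ members. In particular, $R_n\to0$ if and only if every such family admits one randomized treatment whose regret is nonpositive in all its members.

*Proof.* See Supplement A.4. ∎

Suppose the loss is linear in the observed law, as in supervised learning. Then indistinguishable members have the same mean losses, and a single member suffices. The criterion becomes an ordinary shattering condition. Under confounding, the interaction between *different* shattered worlds matters.

The next corollary describes a case in which the complexity of the model adds nothing to lack of identification.

**Corollary 4.6.** If $\mathcal M$ is convex and $v<\infty$, the supremum in Theorem 4.5 may be restricted to point masses $\lambda_j$ and singletons $S_j$.

*Proof.* See Supplement A.4. ∎

## 5 Application to the marginal sensitivity model

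We now evaluate the theory for the robust value. Let treatment and outcome be binary, let $\Gamma>1$, and let the nominal propensity be known and equal to $1/2$. The regressions $\mu_a(x)=\mathbb P(Y=1\mid X=x,A=a)$ range independently over a class $\mathcal F$. Assume that $\Pi$ has finite VC dimension and contains both constant policies.

By Dorn et al. (2024), the sharp upper bound is $Q_a=q(\mu_a)$, where

$$q(\mu)=\tfrac12\mu+\tfrac12\min\{\Gamma\mu,\ 1-(1-\mu)/\Gamma\}.$$

This function has a kink at $\tau=1/(1+\Gamma)$. Let $f(s,t)$ be the largest size, possibly infinite, of a set on which $\mathcal F$ realizes every pattern of the conditions $\mu\le\tau-s$ and $\mu\ge\tau+t$. With $\sup\emptyset=0$, define

$$\varphi=\sup\Big\{\frac{st}{s+t}:\ s,t>0,\ f(s,t)=\infty\Big\},\qquad \delta_n=\sup\{\beta>0:\ f(\beta,\beta)\ge n\beta^2\}.$$

**Theorem 5.1.** Let $\mathcal F$ be convex. In both regimes:

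(a) $\displaystyle\lim_n R_n=\tfrac14(\Gamma-\Gamma^{-1})\,\varphi$.

(b) For all sufficiently large $n$, with constants depending only on $\Gamma$ and $v$,

$$\frac{c\,\delta_n}{\log^{5/2}n}\ \le\ R_n\ \le\ C\,(\delta_n+n^{-1/2})\log n .$$

*Proof.* See Supplements A.5 and A.6. ∎

If $\mathcal F$ takes values on both sides of $\tau$ at some point, then $\delta_n\ge n^{-1/2}$ for large $n$, and the bounds match up to logarithms. The table gives examples, with rates stated up to logarithms.

| Outcome class $\mathcal F$ | Minimax regret |
|---|---|
| Nondecreasing on $[0,1]$ | $n^{-1/2}$ |
| Total variation at most one on $[0,1]$ | $n^{-1/3}$ |
| Uniformly within $\epsilon\le\tau$ of a constant, $\mathcal X$ infinite | tends to $(\Gamma-\Gamma^{-1})\epsilon/8$ |
| Coordinatewise nondecreasing on $[0,1]^2$ | tends to $\frac{\Gamma-1}{4(\Gamma+1)}$ |
| All functions, $\mathcal X$ infinite | tends to $\frac{\Gamma-1}{4(\Gamma+1)}$ |

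At $\Gamma=1$, inverse propensity weighting gives regret $O(n^{-1/2})$ in every row. At $\Gamma>1$, bounded outcomes, a known propensity and a class of just two policies do not suffice for any uniform guarantee of finding the optimal robust policy.

**Corollary 5.2.** Let $\mathcal X$ be infinite. If $\mathcal F$ consists of all $\{0,1\}$-valued functions, then $R_n=O(n^{-1/2})$. If the constant function $\tau$ is added to $\mathcal F$, then $R_n\to\frac{\Gamma-1}{4(\Gamma+1)}$.

*Proof.* See Supplement A.5. ∎

**Conclusion:** The regret that no amount of data removes equals the minimax regret over the effective identified set. Our results are information-theoretic and worst-case over covariate laws. Algorithm 1 is not computationally efficient, and the polynomial in Theorem 4.2 has a large degree. Sharp rates for general models remain open.

## A Proofs

We use two standard facts.

*Minimax theorem.* For a continuous bi-affine payoff on two convex sets, one of them compact, the infimum and supremum may be exchanged.

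*VC inequality.* In the proper regime, let $(X_i,g_i)_{i\le s}$ be i.i.d. with $g_i\in[-1,1]^{\mathcal A}$. Then

$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1s\sum_i g_i(\pi(X_i))-\mathbb E\,g_1(\pi(X_1))\Big|\le \frac{C}{\sqrt s},\tag{1}$$

with $C$ depending only on $K$ and $v$.

### A.1 Proof of Lemma 4.3

Let $s_k(G,\Lambda)$ be the probability that $k$ independent uniform coordinates are full for $(G,\Lambda)$, with $s_0(G,\Lambda)=\mathbf 1\{G\ne\emptyset\}$. Write $G_{t,u}=\{y'\in G:y'_t=u\}$.

Fix $y\in H$. Start from $G=H$ and $\Lambda=[L]^N$. The following process maintains $y\in G\subseteq H$ and $y\in\Lambda$. It stops when $s_d(G,\Lambda)\ge1-\delta$, which implies $s_d(H,\Lambda)\ge1-\delta$.

If it has not stopped, take the smallest $k<d$ with $s_k(G,\Lambda)-s_{k+1}(G,\Lambda)>\delta/d$. A tuple $(t_1,\dots,t_k,t)$ is full for $G$ exactly when $(t_1,\dots,t_k)$ is full for $G_{t,u}$ for every $u\in\Lambda_t$. A union bound gives

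$$\frac\delta d<\frac1N\sum_t\min\Big\{1,\ \sum_{u\in\Lambda_t}\big[s_k(G,\Lambda)-s_k(G_{t,u},\Lambda)\big]\Big\}.$$

Call $(t,u)$ *costly* if $u\in\Lambda_t$ and its bracket is at least $\delta/(2dL)$. By the display, more than $N\delta/(2d)$ coordinates have a costly value. Take one of two steps.

- If $(t,y_t)$ is costly for some $t$, *restrict*: replace $G$ by $G_{t,y_t}$.
- Otherwise *delete* all costly values from the sets $\Lambda_t$.

A restriction increases no $s_k$, and lowers $\sum_{k<d}s_k\in[0,d]$ by at least $\delta/(2dL)$. So at most $2d^2L/\delta$ restrictions occur in a row. A deletion lowers $\sum_t|\Lambda_t|\le NL$ by more than $N\delta/(2d)$. So at most $2dL/\delta$ deletions occur in total.

The process therefore stops within $(2dL/\delta+1)(2d^2L/\delta+1)\le9d^3L^2/\delta^2$ steps. Each step is described by a pair $(t,u)$ or by the word "delete". The sequence of descriptions determines the final box without further reference to $y$. Padding with a blank symbol gives the stated count. ∎

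### A.2 Proof of Theorem 4.2(a)

Let $\gamma<W_d$. By the minimax theorem, there are $x$, $\bar p$ and a finitely supported prior on $\mathcal W(x,\bar p)$ such that $\mathbb E_w\rho(\sigma,w)\ge\gamma$ for all $\sigma\in\Sigma(x)$.

Draw $w$ from this prior, and then draw $\theta_i\sim\lambda_i$ independently. Let $a_i$ minimize $Q_a(\theta_i)$ over $S_i$. Choose $m$ and $\pi$ that realize these values as in Definition 4.1. Let $P$ be the law of $x_I$, with $I$ uniform on $[d]$. This law does not depend on the draws.

Let $I_1,\dots,I_n$ be the sampled indices, and let $I_0$ be a fresh index. Let $\hat\sigma\in\Sigma(x)$ be the learner's output on $x$. Its expected regret is at least

$$\mathbb E\big[\langle\hat\sigma_{I_0},Q(\theta_{I_0})\rangle-Q_{a_{I_0}}(\theta_{I_0})\big]-\frac2d .\tag{2}$$

We change the joint law of $(w,I_0,\theta_{I_0},\text{data})$ in three steps.

1. Draw the responses from $p(\theta_{I_s})$ instead of $p(m(x_{I_s}))$. A coupling fails with probability at most $n/(2d)$.
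2. Draw a fresh state from $\lambda_{I_s}$ for each observation. This changes nothing unless two of $I_0,\dots,I_n$ coincide, which has probability at most $n(n+1)/(2d)$.
3. Replace the resulting response law $p(\lambda_{I_s})$ by $\bar p_{I_s}$. A coupling fails with probability at most $n/(2d)$.

The integrand in (2) lies in $[-1,1]$, so its expectation changes by at most $n(n+3)/d$. After the changes, the data are independent of $(w,I_0,\theta_{I_0})$. The expectation then equals $\mathbb E_w\rho(\mathbb E\hat\sigma,w)\ge\gamma$. Hence $R_n\ge\gamma-(n^2+3n+2)/d$. ∎

### A.3 Proof of Theorem 4.2(b)

The constant $C$ may change from line to line.

**Step 1: Patterns and boxes.** Let $\Theta_0\subseteq\Theta$ be a minimal $d^{-4}$-net, and put $L=K|\Theta_0|$. Choose the smallest $k\ge d$ such that, with $B=(2kL+2)^{9d^7L^2}$,

$$(2d+1)\,B^d\exp\!\big(-k/(18d^{10})\big)\le1/d.\tag{3}$$

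Then $k=O(d^{18}L^2\log(dL))$. For finite $\mathcal Z$, both $L$ and $k$ are polynomial in $d$.

The core procedure receives $k$ observations and $k$ further independent covariates. It pairs the $i$-th observation with the $i$-th further covariate, and orders each pair by a fair coin. This gives a sequence $x=(x_1,\dots,x_{2k})$. Let $T$ be the indices with a response, and $U$ the others. Conditionally on $x$, the coins are still independent and fair.

Let $H\subseteq(\Theta_0\times\mathcal A)^{2k}$ be the set of patterns $(\theta_t,a_t)_t$ obtained from $(m,\pi)\in\mathcal M\times\Pi$ by rounding $m(x_t)$ to $\Theta_0$ and setting $a_t=\pi(x_t)$. Lemma 4.3 with $\delta=d^{-2}$ covers $H$ by at most $B$ boxes, chosen from $x$ alone.

**Step 2: A game for each tuple of boxes.** Fix boxes $\Lambda^1,\dots,\Lambda^d$ from the cover. For $\sigma\in\Sigma(x)$ and functions $h_t^j:\mathcal Z\to[-d^2,d^2]$, define

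$$\psi_t\big((\theta^j,a^j)_{j\le d}\big)=\frac1d\sum_j\Big[\langle\sigma_t,Q(\theta^j)\rangle-Q_{a^j}(\theta^j)\Big]-\sum_j\int h_t^j\,d\big(p(\theta^j)-p(\theta^1)\big).$$

The maximizer chooses laws $\lambda_t^j$ on $\Lambda_t^j$, and the minimizer chooses $(\sigma,h)$. The payoff $\frac1{2k}\sum_t\mathbb E_\lambda\psi_t$ is bi-affine. Write

$$g_t(b)=\frac1d\sum_j\mathbb E_{(\theta,a)\sim\lambda_t^j}\big[Q_b(\theta)-Q_a(\theta)\big],\qquad D_t=\sum_j\|p(\lambda_t^j)-p(\lambda_t^1)\|,$$

where $p(\lambda^j_t)$ refers to the $\Theta$-marginal. The value of the game is

$$\mathrm{val}=\max_\lambda\Big\{\min_{\sigma\in\Sigma(x)}\frac1{2k}\sum_t\langle\sigma_t,g_t\rangle-\frac{d^2}{2k}\sum_tD_t\Big\}.$$

We claim that

$$\mathrm{val}\le W_d+C/\sqrt d.\tag{4}$$

Take a maximizer $\lambda$. If the average of $D_t$ exceeds $2/d^2$, then $\mathrm{val}<-1\le W_d$. Otherwise, draw $t_1,\dots,t_d$ independently and uniformly from $[2k]$. By Lemma 4.3 and Markov's inequality, with probability at least $1-3/d$ this tuple is full for all $d$ boxes and satisfies $\frac1d\sum_iD_{t_i}\le1/d$.

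On this event, define a world $w^j$ on $x'=(x_{t_1},\dots,x_{t_d})$ for each $j$. Its $i$-th law is the $\Theta$-marginal of $\lambda^j_{t_i}$. Its $i$-th set consists of the treatments that occur in $\Lambda^j_{t_i}$. Fullness shows that $w^j$ is $d^{-4}$-shattered. Hence all $w^j$ lie in $\mathcal W(x',\bar p)$ with $\bar p_i=p(\lambda^1_{t_i})$.

Replacing $Q_a$ by the minimum over a set containing $a$ can only increase regret. So, on this event,

$$\min_{\sigma\in\Sigma(x')}\frac1d\sum_i\langle\sigma_i,g_{t_i}\rangle\le\min_{\sigma\in\Sigma(x')}\frac1d\sum_j\rho(\sigma,w^j)\le W_d .$$

The left side is always at most $1\le W_d+2$, so its expectation is at most $W_d+6/d$.

In the unrestricted regime, that expectation equals $\min_\sigma\frac1{2k}\sum_t\langle\sigma_t,g_t\rangle$, because the minimization separates over coordinates. In the proper regime, the two differ by at most $C/\sqrt d$, by (1). This proves (4).

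By the minimax theorem, we can fix $(\sigma,h)$ for each tuple of boxes, depending only on $x$, so that the numbers $c_t=\max_{\Lambda^1_t\times\dots\times\Lambda^d_t}\psi_t$ satisfy

$$\frac1{2k}\sum_tc_t\le W_d+\frac C{\sqrt d},\qquad |c_t|\le3d^3.\tag{5}$$

**Step 3: Tests.** Each tuple of boxes supplies $d$ sequences $(h^j_t)_t$, which we call *tests*. For a test $h$ and a pattern $y=(\theta_t,a_t)_t$, put

$$e_h(y)=\frac1k\sum_{t\in U}\int h_t\,dp(\theta_t)-\frac1k\sum_{t\in T}h_t(Z_t).$$

Let $\hat H$ be the set of $y\in H$ with $|e_h(y)|\le2d^{-2}$ for all tests. Let $E$ be the event that:

- every $e_h$, evaluated at the true unrounded states, is at most $d^{-2}$ in absolute value;
- $\frac1k\sum_{t\in U}c_t\le\frac1{2k}\sum_tc_t+d^{-2}$ for every tuple of boxes.

Given $x$, each of these deviations is an average of $k$ independent terms, one for each pair. The terms are centered because the coin is fair, and they are bounded by $3d^3$. Hoeffding's inequality and (3) give $\mathbb P(E^c)\le1/d$.

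Rounding changes $e_h$ by at most $d^2\cdot d^{-4}$. Thus, on $E$, the set $\hat H$ contains the pattern of $(m,\pi)$ for the true $m$ and every $\pi\in\Pi$.

**Step 4: One assignment for all surviving patterns.** Define

$$\rho_U(\sigma,y)=\frac1k\sum_{t\in U}\big[\langle\sigma_t,Q(\theta_t)\rangle-Q_{a_t}(\theta_t)\big].$$

Work on $E$. Take any $y^1,\dots,y^d\in\hat H$, choose boxes $\Lambda^j\ni y^j$, and use the pair $(\sigma,h)$ of that tuple. Averaging $\psi_t\le c_t$ over $U$ and using (5) gives

$$\frac1d\sum_j\rho_U(\sigma,y^j)\le\frac1k\sum_{t\in U}c_t+\sum_j\big[e_{h^j}(y^j)-e_{h^j}(y^1)\big]\le W_d+\frac C{\sqrt d}.\tag{6}$$

The response terms cancel in each bracket, and the brackets sum to at most $4/d$.

Now take any prior on $\hat H$, and draw $y^1,\dots,y^d$ from it independently. For each $t$ and $b$, the sample mean of $Q_b(\theta_t)-Q_{a_t}(\theta_t)$ has expected absolute error at most $1/\sqrt d$. Hence

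$$\mathbb E\sup_\sigma\Big|\frac1d\sum_j\rho_U(\sigma,y^j)-\mathbb E_y\rho_U(\sigma,y)\Big|\le\frac K{\sqrt d}.$$

With (6), every prior satisfies $\min_\sigma\mathbb E_y\rho_U(\sigma,y)\le W_d+C/\sqrt d$.

The procedure returns a minimizer $\hat\sigma\in\Sigma(x_U)$ of $\max_{y\in\hat H}\rho_U(\sigma,y)$, or any permitted assignment if $\hat H$ is empty. We apply the minimax theorem and undo the rounding. For the true $m$ and every $\pi\in\Pi$, this gives

$$\frac1k\sum_{t\in U}\big[\langle\hat\sigma_t,Q(m(x_t))\rangle-Q_{\pi(x_t)}(m(x_t))\big]\le W_d+\frac C{\sqrt d}+2\cdot\mathbf 1_{E^c}.\tag{7}$$

**Step 5: From assignments to policies.** In the proper regime, $\hat\sigma$ is a mixture of restrictions of members of $\Pi$. Output a member drawn from this mixture. The covariates in $U$ are i.i.d. from $P$, and regret is nonnegative. So (1) and (7) bound the expected regret by $W_d+C/\sqrt d$.

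In the unrestricted regime, let $\mathcal D$ be the $k$ observations, and let $\xi$ be a batch of $k$ further covariates. Define a policy $\pi_\xi$ as follows. Given a query covariate, substitute it for a uniformly chosen entry of $\xi$ and run the core procedure. Return the assignment of that entry, averaged over the entry and the coins.

If the query and $\xi$ are independent draws from $P$, the modified batch is i.i.d. and independent of the chosen entry. Thus (7) gives

$$\mathbb E[V(\pi_\xi)\mid\mathcal D]\le\inf_{\pi\in\Pi}V(\pi)+W_d+\frac C{\sqrt d}+2\,\mathbb P(E^c\mid\mathcal D).$$

Output the average of $\pi_\xi$ over $d$ independent batches. Given $\mathcal D$, its value has the mean above and variance at most $1/d$. Its expected positive regret is therefore at most $(W_d)_++C/\sqrt d$. In both regimes, $n(d)=(d+1)k$ observations suffice.

**Consequences.** The sequence $R_n$ is nonincreasing and nonnegative. Part (a) gives $\lim R_n\ge\limsup(W_d)_+$, and part (b) gives $\lim R_n\le\liminf(W_d)_+$. For polynomial rates, use (a) with $n=\lfloor d^{1/3}\rfloor$ and (b) with $d=\lfloor n^{1/C'}\rfloor$. ∎

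### A.4 Proofs of Theorem 4.5 and Corollary 4.6

Let $W_\infty$ be the supremum in Theorem 4.5. By Theorem 4.2, it suffices to show that $W_d\to W_\infty$. Give $\Delta(\Theta)$ the Wasserstein distance. This space is compact, and $p(\lambda)$ and $r(\lambda,S)$ are Lipschitz in $\lambda$.

**Lower bound.** Take a free, indistinguishable family. Approximate each $\lambda_j$ within $1/d$ by a law on finitely many points of its support. By freeness, the resulting constant worlds lie in one set $\mathcal W(x,\bar p)$ with $x\in\mathcal X^d$. Their regrets depend on $\sigma$ only through $\frac1d\sum_i\sigma_i$. So $W_d$ is at least the value of the family's game minus $2/d$. Hence $\liminf W_d\ge W_\infty$.

**Upper bound.** Fix $J$. For each $d$, the minimax theorem gives $x$, $\bar p$ and a finitely supported prior on $\mathcal W(x,\bar p)$ with

$$\frac1d\sum_i\min_b\mathbb E_w\, r_b(\lambda_i,S_i)\ge W_d-\frac1d .$$

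Sampling $J$ worlds, as in Step 4, shows that there are worlds $(\lambda_{ij},S_{ij})_i$, $j\le J$, in $\mathcal W(x,\bar p)$ with

$$\frac1d\sum_i\min_b\frac1J\sum_jr_b(\lambda_{ij},S_{ij})\ge W_d-\frac1d-\frac K{\sqrt J}.$$

Let $\nu_d$ be the empirical law, over $i\le d$, of the families $(\lambda_{ij},S_{ij})_{j\le J}$. These families lie in a compact space. Pass to a subsequence along which $W_d$ tends to its limit superior and $\nu_d$ converges weakly to some $\nu$.

The continuous function $\sum_j\|p(\lambda_j)-p(\lambda_1)\|$ has $\nu_d$-mean at most $2J/d$, so it vanishes on $\operatorname{supp}\nu$. Hence $\operatorname{supp}\nu$ contains an indistinguishable family with

$$\min_b\frac1J\sum_jr_b(\lambda_j,S_j)\ge\limsup_dW_d-\frac K{\sqrt J}.\tag{8}$$

We show that this family is free. Fix $d_0$ and $\zeta$. Cover each $\operatorname{supp}\lambda_j$ by finitely many open balls of radius $\zeta/4$ centered in it. Let $O$ be the set of families $(\lambda'_j,S_j)_j$, with the same sets $S_j$, in which each $\lambda_j'$ gives positive mass to each of the balls for $j$.

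The set $O$ is an open neighborhood of our family, so $\liminf\nu_d(O)>0$. For large $d$ in the subsequence, at least $d_0$ indices have their family in $O$, and $1/d\le\zeta/2$. At these indices, every point of $\operatorname{supp}\lambda_j$ is within $\zeta/2$ of $\operatorname{supp}\lambda_{ij}$. Each constant world $(\lambda_j,S_j)$ is therefore $\zeta$-shattered on them.

Finally, the $K\times J$ matrix game with entries $r_b(\lambda_j,S_j)$ has value at least the left side of (8). In a matrix game with $K$ rows, the column player has an optimal strategy on at most $K$ columns. These columns, repeated if necessary, form a free, indistinguishable family with $K$ members and the same value. Letting $J\to\infty$ gives $W_\infty\ge\limsup W_d$. ∎

**Corollary 4.6.** In a free family, each $S_j$ is a singleton, since otherwise $v=\infty$. Let $\bar\theta_j$ be the mean of $\lambda_j$.

Given $\zeta$, apply freeness with $d=1$ to get a point $x_1$. Approximate $\lambda_j$ by a law on finitely many points of its support, and average the corresponding members of $\mathcal M$. By convexity, this gives $m_j\in\mathcal M$ with $\operatorname{dist}(m_j(x_1),\bar\theta_j)\le2\zeta$.

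Since $\Theta$ is closed, $\bar\theta_j\in\Theta$. Repeating $x_1$ shows that the family $(\delta_{\bar\theta_j},S_j)_j$ is free. It has the same observed laws and regrets as the original family. ∎

### A.5 Proofs of Theorem 5.1(a) and Corollary 5.2

Identify $\Theta$ with the pairs $(\mu_0,\mu_1)\in[0,1]^2$, and put $\kappa=(\Gamma-\Gamma^{-1})/2$. Then $q(\mu)$ is a linear function minus $\kappa(\mu-\tau)_+$. Comparison with the chord shows that every law on $[\tau-s,\tau+t]$ satisfies

$$0\le q(\mathbb E\mu)-\mathbb E\,q(\mu)\le\kappa\,\frac{st}{s+t}.\tag{9}$$

The upper bound is attained by the law on the two endpoints with mean $\tau$. The gap is zero if the law lies on one side of $\tau$.

Suppose a convex $\mathcal F$ shatters $d$ points at the levels $\tau-s$ and $\tau+t$. Then its restriction to these points contains the cube $[\tau-s,\tau+t]^d$, because the support function of the $2^d$ witnesses dominates that of the cube.

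**Lower bound.** Let $f(s,t)=\infty$ and $g=\kappa st/(s+t)$. For $j\in\{0,1\}$, let $\lambda_j$ give $\mu_j$ the endpoint law with mean $\tau$ and set $\mu_{1-j}=\tau$. Let $S_j=\{j\}$.

This family is free and indistinguishable. In member $j$, treatment $j$ has regret $0$ and the other has regret $g$. Theorem 4.5 gives $\lim R_n\ge g/2$, and hence $\lim R_n\ge\kappa\varphi/2$. The proper regime is at least as hard.

**Upper bound.** It suffices to treat the proper regime. Fix $\epsilon>0$ and $d\ge4/\epsilon$. We first show that, in any $(1/d)$-shattered world, the gap in (9) exceeds $\kappa(\varphi+\epsilon)$ at a number of indices that is bounded independently of $d$ and of the world.

Fix an arm. At such an index, its extreme support points $\tau-s$ and $\tau+t$ satisfy $st/(s+t)>\varphi+\epsilon$. Round $s-1/d$ and $t-1/d$ down to multiples $s',t'$ of $\epsilon/4$. The function $st/(s+t)$ is $1$-Lipschitz in the maximum norm, so $s',t'>0$ and $s't'/(s'+t')>\varphi$. Thus at most $f(s',t')<\infty$ indices share this rounded pair. There are finitely many rounded pairs, which proves the claim.

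Now fix $x$ and $\bar p$. For $w\in\mathcal W(x,\bar p)$, put $\Delta_i^w=\mathbb E_{\lambda_i}[Q_1-Q_0]$. The means $\mathbb E_{\lambda_i}\mu_a$ of any two worlds differ by $O(1/d)$ on average over $i$, and $q$ is Lipschitz. So there are numbers $\bar\Delta_i$, not depending on $w$, such that

$$\Delta_i^w=\bar\Delta_i+u_i^w+z_i^w,\qquad|u_i^w|\le\kappa(\varphi+\epsilon),\qquad\frac1d\sum_i|z_i^w|=O(1/d).$$

The implied constant does not depend on $x$, $\bar p$ or $w$.

Choose $\pi^w\in\Pi$ with $\pi^w(x_i)\in S_i$ for all $i$. At most $v$ of the sets $S_i$ have two elements. Therefore

$$\rho(\sigma,w)=\frac1d\sum_i\big(\sigma_i(1)-\pi^w(x_i)\big)\Delta_i^w+O(1/d).$$

Against any prior on worlds, play the mixture $\sigma=\mathbb E_w\pi^w$. Its expected regret is

$$-\frac1d\sum_i\operatorname{Cov}\big(\pi^w(x_i),u_i^w\big)+O(1/d)\le\frac{\kappa(\varphi+\epsilon)}2+O(1/d).$$

By the minimax theorem, this bounds $W_d$. Theorem 4.2 and $\epsilon\to0$ give $\lim R_n\le\kappa\varphi/2$. ∎

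**Corollary 5.2.** On $\{0,1\}$ we have $q(\mu)=\mu$. Minimizing the inverse propensity weighted mean therefore has regret $O(n^{-1/2})$, by (1).

After the constant $\tau$ is added, the family in the lower bound above is free with $s=\tau$ and $t=1-\tau$. Its value is $\kappa\tau(1-\tau)/2=\frac{\Gamma-1}{4(\Gamma+1)}$. Part (a), applied to the class of all functions, gives the matching upper bound. ∎

### A.6 Proof of Theorem 5.1(b)

**Upper bound.** Put $R(y,0)=\Gamma y$ and $R(y,1)=1-(1-y)/\Gamma$. Then

$$q(\mu)=\min_{u\in\{0,1\}}\tfrac12\big(\mu+R(\mu,u)\big).$$

The choice $u=\mathbf 1\{\mu>\tau\}$ is optimal, and the other choice costs $\kappa|\mu-\tau|$.

We use the disambiguation theorem of Alon et al. (2021): for a class of partial binary functions of VC dimension $D$ on $n$ points, there are $\exp(O(D\log^2n))$ total functions among which every partial function has an extension.

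Fix $\beta>\delta_n$. Apply the theorem on the sample to the functions $\mathbf 1\{\mu>\tau\}$, $\mu\in\mathcal F$, left undefined where $|\mu-\tau|<\beta$. Here $D=f(\beta,\beta)<n\beta^2$. Call the resulting set $\mathcal U$. Over $\pi\in\Pi$ and $u^0,u^1\in\mathcal U$, minimize

$$\frac1n\sum_t\mathbf 1\{A_t=\pi(X_t)\}\big(Y_t+R(Y_t,u_t^{A_t})\big).$$

Given the covariates, the mean of this criterion is at least the in-sample value of $\pi$. For suitable $u^0,u^1$, it exceeds that value by at most $\kappa\beta$.

Hoeffding's inequality and Sauer's lemma bound the expected uniform deviation from the mean by $C\sqrt{(D\log^2n+v\log n)/n}$. With (1), the regret is at most $C(\beta+n^{-1/2})\log n$. Let $\beta\downarrow\delta_n$.

**Lower bound.** Assume $\delta_n>0$. Take $\beta\ge\delta_n/2$ with $f(\beta,\beta)\ge d:=\lceil n\beta^2\rceil$. Then $\beta<1$ and $d\le n$. Let $P$ be uniform on $d$ shattered points.

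Let $\ell$ be the smallest even integer that is at least $2\log_2n$. By T. Cai & Low (2011, Lemma 1) and Bernstein's bound on polynomial approximation of $|\omega|$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\ell$ and with $\int|\omega|\,d(\nu_1-\nu_0)\ge c/\ell$.

Put $b=c_1\beta/\log^{3/2}n$ for a small constant $c_1$. Under hypothesis $j\in\{0,1\}$, let $\mu_a(x_i)=\tau+b\,\omega_{a,i}$. The $\omega_{a,i}$ are independent, with law $\nu_1$ if $a=j$ and $\nu_0$ otherwise. The cube property in A.5 makes these values attainable in $\mathcal F$. The contrast $\Delta_i=Q_1-Q_0$ at $x_i$ satisfies

$$|\Delta_i|\le2\Gamma b,\qquad \mathbb E_0\Delta_i=g,\qquad \mathbb E_1\Delta_i=-g,\qquad g\ge cb/\ell .$$

By Chernoff's bound, with probability at least $1-1/n$ every cell $(a,i)$ contains at most $N_0=10\beta^{-2}\log n$ observations. Condition on covariates and treatments with this property. They are independent of the $\omega_{a,i}$. Put

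$$\eta=\frac{N_0b^2}{\tau(1-\tau)}=O\Big(\frac{c_1^2}{\log^2n}\Big),$$

so that $\eta\le1/4$.

Relative to Bernoulli$(\tau)$ outcomes, the likelihood ratio of a cell is

$$\prod_s\Big(1+b\,\omega\,\frac{Y_s-\tau}{\tau(1-\tau)}\Big).$$

Its terms of different degrees are orthogonal. The coefficient of $\omega^k$ has squared norm at most $\eta^k$. This has two consequences.

- For each $\omega$, the law of the cell is within $2\sqrt\eta$ of the Bernoulli$(\tau)$ law.
- The two mixture laws of the cell are within $(4\sum_{k>\ell}\eta^k)^{1/2}\le2^{1-\ell}$ of each other. Summed over all cells, this is at most $4/n$.

Let $\sigma_i$ be the learner's probability of treatment $1$ at $x_i$. Replace the outcomes observed at $x_i$ by Bernoulli$(\tau)$ draws. This changes $\mathbb E_j[\sigma_i\Delta_i]$ by at most $Cb\sqrt\eta$, and makes $\sigma_i$ independent of $\Delta_i$ under each hypothesis. Hence

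$$\mathbb E_0[\sigma_i\Delta_i]+\mathbb E_1[(\sigma_i-1)\Delta_i]\ge g-\frac{4g}n-Cb\sqrt\eta .$$

Averaged over $i$, the left side is the sum over $j$ of the expected regret against the constant policy $j$ under hypothesis $j$. The excluded designs change this sum by at most $Cb/n$. For small $c_1$ and large $n$, the sum is at least $g/2$. Therefore $R_n\ge g/4\ge c\,\delta_n/\log^{5/2}n$. ∎
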